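# A Single Comparison Argument for the Characterizations of PJR+ and EJR+

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Peters [2026] characterized the proportionality notions PJR+ and EJR+ by proving four inclusions one at a time. We derive all four from one short comparison theorem that mentions neither notion. Let $f$ be a notion that is monotone, independent of losers, and robust to fully satisfied voters. Let $g$ be a notion with cohesiveness-based witnesses, and suppose that lower quota lies between $f$ and $g$ on party-list instances. If the witnesses are merge-proof, or if they satisfy individual discontentment and $f$ is independent of approval swaps, then $f$ refines $g$. Placing PJR+ or EJR+ on either side yields the refinement theorems, the coarsening theorems, and the exact characterizations under their original hypotheses. The same proof applies when lower quota and both notions are defined with the Droop quota.

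## 1 Introduction

In *approval-based multiwinner voting*, voters name the candidates they approve, and a committee of prescribed size must be chosen [Lackner and Skowron, 2023]. If the voters split into parties, there is a standard minimal test of proportionality: each party must get its share of the seats rounded down, unless it runs out of candidates. This test is called *lower quota*. For overlapping ballots it has many competing extensions, among them the notions PJR+ and EJR+ of Brill and Peters [2023].

Dong and Peters [2026] singled out these two notions axiomatically. They use axioms of two kinds. Those of the first kind list changes to an election under which an accepted committee stays accepted, and they force a notion to be at least as demanding as PJR+ or EJR+. Those of the second kind list changes under which a group of voters keeps a valid complaint, and they force a notion to be at most as demanding. Two notions and two directions give four inclusions, each with its own proof. Can one argument replace all four?

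### 1.1 Our Contribution

We show that it can. We compare two *unknown* notions: a notion $f$ with axioms of the first kind and a notion $g$ with the matching axioms of the second kind. If $f\subseteq \mathrm{LQ}\subseteq g$ on party-list instances, where LQ denotes lower quota, then $f\subseteq g$ on all instances (Theorem 3).

Any characterization has to check that PJR+ and EJR+ satisfy their axioms. In our proof this check does further work, because it shows that each of them can play the role of either $f$ or $g$. The four inclusions are then four substitutions into Theorem 3. This gives the characterizations of Dong and Peters with unchanged hypotheses (Theorem 4).

The original proof makes three reductions to party-list instances. For EJR+ it adds a reduction to the PJR+ theorem, in which the winners approved by a group's members are rearranged into nested sets. We make one party-list reduction and no reduction between the notions. We also need no direct check that the two notions are independent of losers or robust to fully satisfied voters. Everything is proved from the definitions.

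Since the argument uses very little about the quota, it also gives the characterizations with the Droop quota substituted throughout (Corollary 5). Dong and Peters expected this extension but left it open.

### 1.2 Related Work

*Proportionality Notions.* EJR is due to Aziz et al. [2017] and PJR to Sánchez-Fernández et al. [2017]. Brill and Peters [2023] introduced the strengthenings studied here, and Casey and Elkind [2025] studied their Droop versions. Brill et al. [2018] related multiwinner rules to apportionment and lower quota.

*Axiomatic Characterizations.* Lackner and Skowron [2021] characterized voting rules through their behavior on party-list instances. The closest work is that of Dong and Peters [2026], to whom all axioms below, Lemma 1, Proposition 2, and Theorem 4 are due. Our construction also takes its ingredients from their proofs: giving a group the union of its ballots or the ballot of a well-represented member, and putting all other voters into a second, fully elected party. What we add is the two-sided statement, which allows these ingredients to be used only once. Boehmer et al. [2026] adapt the original refinement argument to candidates with quality scores. We know of no other proof of the exact characterizations.

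## 2 Approval-Based Multiwinner Voting

### 2.1 Notation and Definitions

An *instance* $\mathcal I=(N,A,C,k)$ has a set $N$ of $n\ge 1$ voters, a finite set $C$ of candidates, a possibly empty ballot $A_i\subseteq C$ for each voter $i$, and a committee size $1\le k\le |C|$. A *committee* is a set $W\subseteq C$ of size $k$. Its members are *winners*, and the other candidates are *losers*. A *group* is a non-empty set of voters, and a *common loser* of a group is a loser approved by all its members. For $W\subseteq D\subseteq C$, the instance $\mathcal I_{|D}$ has candidate set $D$ and ballots $A_i\cap D$.

A *proportionality notion* $f$ assigns to each instance a possibly empty set $f(\mathcal I)$ of committees, which it *accepts*. We write $f\subseteq g$, and say that $f$ *refines* $g$, if $f(\mathcal I)\subseteq g(\mathcal I)$ for all $\mathcal I$.

The *quota* of $S\subseteq N$ is $q(S)=\lfloor k|S|/n\rfloor$. In a *party-list instance*, $C$ is partitioned into non-empty *parties* and every ballot is a party. We write $N_P$ for the set of voters with ballot $P$. As in the definition of Dong and Peters, this set may be empty. The set $\mathrm{LQ}(\mathcal I)$ consists of the committees $W$ with $|P\cap W|\ge\min(|P|,q(N_P))$ for all parties $P$. Equivalently,

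$$
W\in \mathrm{LQ}(\mathcal I)\iff |P\cap W|\ge q(N_P)\ \text{ for every party $P$ that contains a loser.}\tag{1}
$$

### 2.2 Proportionality Notions

The two notions differ in how they measure the representation of a group $S$:

$$
u^{\mathrm P}(S)=\Bigl|\bigcup_{i\in S}(A_i\cap W)\Bigr|,\qquad u^{\mathrm E}(S)=\max_{i\in S}|A_i\cap W|.
$$

**Definition 1 (PJR+ and EJR+).** Let $u=u^{\mathrm P}$ for PJR+ and $u=u^{\mathrm E}$ for EJR+. A *violation* is a group $S$ that has a common loser and satisfies $u(S)<q(S)$. The notion accepts $W$ if and only if there is no violation.

The usual definition asks that a group with a common loser have $u(S)\ge \ell$ for each $\ell\in\{1,\dots,k\}$ with $|S|\ge \ell n/k$. This is the same condition, as these values of $\ell$ are $1,\dots,q(S)$.

## 3 Axioms for Proportionality Notions

We now recall the axioms of Dong and Peters and check them for PJR+ and EJR+. The first two concern party-list instances only.

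**Definition 2.** A notion $f$ satisfies *lower quota for party-lists* if $f(\mathcal I)\subseteq\mathrm{LQ}(\mathcal I)$ on every party-list instance. It is a *lower quota extension* if equality holds on every such instance.

### 3.1 Preserving Acceptance

Each of the next four axioms names a change that should do no harm to a committee.

**Definition 3.** A notion $f$ satisfies one of the following axioms if every $W\in f(\mathcal I)$ is still accepted after any change of the corresponding type.

- *Independence of losers:* a loser is deleted from the instance.
- *Robustness to fully satisfied voters:* some voters $i$ replace $A_i$ by a subset of $A_i\cap W$.
- *Monotonicity:* some voters add winners to their ballots.
- *Independence of approval swaps:* some voters $i$ replace the part $A_i\cap W$ of their ballot by an equally large subset of $W$.

### 3.2 Preserving Witnesses

The remaining axioms concern notions that explain each rejection by pointing to a group. The explanation must not depend on the ballots of other voters.

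**Definition 4 (Witness Functions).** Let $S,W$ be a group and a committee in $\mathcal I$. Let $\hat S,\hat W$ be a group and a committee in an instance $\hat{\mathcal I}$ with the same $n$ and $k$. A *local embedding* of $(S,W)$ into $(\hat S,\hat W)$ consists of a bijection $\varphi\colon S\to\hat S$ and an injection

$$\psi\colon W\cup\bigcup_{i\in S}A_i\to \hat W\cup\bigcup_{i\in \hat S}\hat A_i$$

such that $\psi(W)=\hat W$, and $d\in A_i\iff\psi(d)\in\hat A_{\varphi(i)}$ for all $i\in S$ and all $d$ in the domain of $\psi$.

A *witness function* for a notion $g$ assigns to each instance and committee a set $w(\mathcal I,W)$ of groups, called *witnesses*, such that:

1. $W\in g(\mathcal I)$ if and only if $w(\mathcal I,W)=\emptyset$;
2. (*locality*) if $S\in w(\mathcal I,W)$ and $(S,W)$ locally embeds into $(\hat S,\hat W)$, then $\hat S\in w(\hat{\mathcal I},\hat W)$.

In particular, taking identity maps, a witness remains a witness whenever $N$, $W$, and the ballots of its own members are unchanged.

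**Definition 5.** A witness function

- is *cohesiveness-based* if every witness has a common loser;
- is *merge-proof* if every witness $S$ remains a witness when its members add candidates from $\bigcup_{j\in S}A_j$ to their ballots;
- satisfies *individual discontentment* if every witness $S$ remains a witness when all its members adopt the ballot $A_j$, for any $j\in S$.

Two of the acceptance axioms follow from having such witnesses.

**Lemma 1.** *A notion with a cohesiveness-based witness function satisfies independence of losers and robustness to fully satisfied voters.*

*Proof.* Let $\mathcal I'$ arise from $\mathcal I$ by either change, and suppose that $W$ is rejected in $\mathcal I'$ with witness $S$. If a loser was deleted, the identity maps embed $(S,W)$ in $\mathcal I'$ into $(S,W)$ in $\mathcal I$. If ballots were cut down to subsets of $W$, then no member of $S$ was affected, since each approves a loser in $\mathcal I'$. In both cases locality makes $S$ a witness in $\mathcal I$, so $W$ is rejected there too. ∎

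**Proposition 2.** *PJR+ and EJR+ are lower quota extensions that satisfy monotonicity, independence of losers, and robustness to fully satisfied voters. For each, the violations form a cohesiveness-based witness function. This function is merge-proof for PJR+ and satisfies individual discontentment for EJR+. Moreover, EJR+ satisfies independence of approval swaps.*

*Proof.* A local embedding sends a common loser to a common loser, because $\psi$ is injective and $\psi(W)=\hat W$. It also maps each $A_i\cap W$ onto $\hat A_{\varphi(i)}\cap\hat W$, so it preserves $u(S)$ as well as $q(S)$. Thus the violations form a witness function. It is cohesiveness-based by definition, so Lemma 1 applies.

Merging ballots within $S$ keeps a common loser and leaves $u^{\mathrm P}(S)$ unchanged. Adopting one member's ballot keeps a common loser and does not raise $u^{\mathrm E}(S)$. Hence the respective violations persist.

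Adding or swapping winners does not affect who approves a loser. Adding lowers neither $u^{\mathrm P}$ nor $u^{\mathrm E}$, and swapping leaves $u^{\mathrm E}$ unchanged. Hence adding creates no violation of either notion, and swapping creates none of EJR+.

In a party-list instance, the groups with a common loser are the non-empty sets $S\subseteq N_P$ for parties $P$ containing a loser. They have $u(S)=|P\cap W|$. So for such a party, $N_P$ contains a violation exactly if $|P\cap W|<q(N_P)$. By (1), both notions are lower quota extensions. ∎

## 4 Characterizing PJR+ and EJR+

### 4.1 Comparing Two Notions

Suppose that $f$ accepts a committee which $g$ rejects. We move the rejection to one party-list instance and the acceptance to another. The two instances differ only in the number of losers in one party, which is positive in both. By (1), lower quota cannot tell them apart.

**Theorem 3.** *Let $f$ satisfy independence of losers, robustness to fully satisfied voters, and monotonicity. Let $g$ have a cohesiveness-based witness function $w$. Suppose that $f(\mathcal J)\subseteq \mathrm{LQ}(\mathcal J)\subseteq g(\mathcal J)$ for all party-list instances $\mathcal J$, and that one of the following holds:*

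- **(P)** *$w$ is merge-proof;*
- **(E)** *$w$ satisfies individual discontentment and $f$ satisfies independence of approval swaps.*

*Then $f\subseteq g$.*

*Proof.* Suppose that $W\in f(\mathcal I)\setminus g(\mathcal I)$. Take a witness $S\in w(\mathcal I,W)$ and a common loser $c$ of $S$, and put $D=W\cup\{c\}$. In case (P), let $B$ be the union of the ballots in $S$. In case (E), let $B$ be a ballot in $S$ with the most winners. In both cases $c\in B$.

Let $\mathcal J$ be the party-list instance with candidate set $W\cup B$ in which the members of $S$ vote $B$ and all other voters vote $W\setminus B$. If $W\setminus B$ is empty, let them vote $B$ too.

**Part 1: $f$ rejects $W$ in $\mathcal J_{|D}$.** By merge-proofness or individual discontentment, $S$ remains a witness when its members all adopt $B$. By locality, it is then a witness in $\mathcal J$. Hence $W\notin g(\mathcal J)$, and so $W\notin\mathrm{LQ}(\mathcal J)$. With only one party every committee meets lower quota, so $W\setminus B\ne\emptyset$.

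The party that fails (1) must be $B$, as the other party has no loser. In the party-list instance $\mathcal J_{|D}$, this party keeps its voters, its winners, and the loser $c$, so it still fails (1). Thus $W\notin f(\mathcal J_{|D})$.

**Part 2: $f$ accepts $W$ in $\mathcal J_{|D}$.** Start from $\mathcal I$. Delete the losers other than $c$, and then empty all ballots outside $S$. In case (E), also swap the winners of each member of $S$ for equally many candidates of $B\cap W$, which is possible by the choice of $B$. In case (P), they already lie in $B\cap W$. By the axioms for $f$, the committee $W$ is still accepted.

Now each ballot is contained in the same voter's ballot in $\mathcal J_{|D}$. In both instances the only loser, $c$, is approved by exactly the members of $S$. So only approvals of winners are missing, and monotonicity gives $W\in f(\mathcal J_{|D})$. This contradicts Part 1. ∎

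**Example 1.** Let $n=k=4$ and $W=\{c_1,c_2,c_3,c_4\}$, with the ballots in the first row below. The group $S=\{1,2\}$ is an EJR+ violation with common loser $c$. We follow case (E) with $g=\text{EJR+}$ and $B=A_1$.

| | Voter 1 | Voter 2 | Voter 3 | Voter 4 |
|---|---|---|---|---|
| $\mathcal I$ | $c_1,c,d$ | $c_2,c$ | $c_2,c_3,c$ | $c_1,c_4$ |
| after deleting, emptying, swapping | $c_1,c$ | $c_1,c$ | $\emptyset$ | $\emptyset$ |
| $\mathcal J_{\vert D}$ | $c_1,c$ | $c_1,c$ | $c_2,c_3,c_4$ | $c_2,c_3,c_4$ |
| $\mathcal J$ | $c_1,c,d$ | $c_1,c,d$ | $c_2,c_3,c_4$ | $c_2,c_3,c_4$ |

Acceptance by $f$ would pass from the first row to the third. Rejection by $g$ passes from the first row to the fourth. Lower quota gives the same verdict on the last two rows.

### 4.2 Refinements, Coarsenings, and Exact Characterizations

The results of Dong and Peters now follow by substitution.

**Theorem 4** (Dong and Peters [2026]). *Let $h$ be a proportionality notion.*

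*(a) Suppose that $h$ satisfies lower quota for party-lists, independence of losers, robustness to fully satisfied voters, and monotonicity. Then $h\subseteq\text{PJR+}$. If $h$ also satisfies independence of approval swaps, then $h\subseteq\text{EJR+}$.*

*(b) Suppose that $h$ is a lower quota extension with a cohesiveness-based witness function $w$. If $w$ is merge-proof, then $\text{PJR+}\subseteq h$. If $w$ satisfies individual discontentment, then $\text{EJR+}\subseteq h$.*

*(c) Suppose that $h$ is a monotone lower quota extension with a cohesiveness-based witness function $w$. If $w$ is merge-proof, then $h=\text{PJR+}$. If $w$ satisfies individual discontentment and $h$ satisfies independence of approval swaps, then $h=\text{EJR+}$.*

*Moreover, PJR+ and EJR+ satisfy all hypotheses of their respective statements.*

*Proof.* The last sentence is Proposition 2. Let $F$ be PJR+ or EJR+, and use case (P) or (E) of Theorem 3 accordingly. For (a), take $(f,g)=(h,F)$. For (b), take $(f,g)=(F,h)$. In (c), Lemma 1 shows that both choices are allowed. ∎

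### 4.3 Other Quotas

No step above used the formula for $q$, so we may replace it.

**Corollary 5.** *For each $n$ and $k$, let $q_{n,k}\colon\{0,\dots,n\}\to\{0,\dots,k\}$ be non-decreasing with $q_{n,k}(0)=0$. Theorems 3 and 4 remain true if lower quota, PJR+, and EJR+ are all defined with $q(S)=q_{n,k}(|S|)$ in (1) and Definition 1.*

*Proof.* Properties of $q$ were used in three places. Locality in Proposition 2 needs that $q(S)$ depends only on $|S|$, $n$, and $k$. The last paragraph of that proof needs that $q$ is non-decreasing and $q(\emptyset)=0$. The one-party case in Theorem 3 needs $q(N)\le k$. All of these hold by assumption. ∎

To obtain the characterizations of Droop-PJR+ and Droop-EJR+, let $q_{n,k}(s)$ be the number of $\ell\in\{1,\dots,k\}$ with $s>\ell n/(k+1)$.

## 5 Discussion, Limitations, and Future Work

We have shown that the refinement and coarsening theorems for PJR+ and EJR+ are cases of one statement. This also explains why the axioms determine a unique notion. If two notions satisfy the same list of axioms in Theorem 4(c), then Lemma 1 and Theorem 3 show that each refines the other. One does not need to know the definition of PJR+ or EJR+ to see this.

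We have treated only the characterizations. For the independence of the axioms and for the properties of other notions, we refer to Dong and Peters [2026]. Like the original proof, ours relies on a loser approved by an entire witness, so it does not characterize the core or the sub-core. A comparison theorem for witnesses whose members approve different losers would be a natural step towards those notions.
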